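\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{A Short Drift Analysis of Clustering and Distribution Matching with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained analysis of \textsf{TaS-FW}, the fixed-confidence clustering algorithm of Yavas, Huang, Tan, and Scarlett. We show that a smoothed minimum of the empirical scores grows in expectation at nearly the optimal rate in each round, and we sum this inequality up to the stopping time. This yields their second-order bound on the average number of arm pulls, for all problems in their framework and without its factor $\sqrt{\log\log(1/\delta)}$. Two tuning constants of the algorithm have to be changed: the exponent of the Frank--Wolfe tolerance and the coefficient of $\log(t+1)$ in the stopping threshold. We prove by counterexample that the published statement is false with either of the printed values. For the printed tolerance, our proof gives the exact worst-case order of the second-order term.
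\end{abstract}

\section{Introduction}\label{sec:intro}
In fixed-confidence pure exploration, a subject that goes back to Chernoff \cite{chernoff}, a decision maker samples $K$ unknown distributions, called arms, until it can answer a question about them with error probability at most $\delta$. Its cost is the expected stopping time $\E[\tau]$. In clustering problems \cite{yang,yavas}, the question is which arms share a distribution.

\subsection{Problem Setting}
We work in the framework of Yavas et al.\ \cite{yavas}. The arms take values in a finite alphabet, and a hypothesis lists disjoint clusters of identically distributed arms. Different collections of hypotheses give matching pairs, odd arm identification, and $N$-ary clustering.

\subsection{The Lower Bound and Earlier Analyses}
Write $L\triangleq\log\frac1\delta$. On an instance $P$, every $\delta$-correct algorithm needs $L/T^*(P)-O(1)$ pulls on average, where $T^*(P)$ is the value of a maximin problem \cite{gk}, \cite[Th.~1]{yavas}. Track-and-Stop \cite{gk} solves an empirical version of that problem in every round. Wang et al.\ \cite{wang} replace the exact solution by one Frank--Wolfe step against the alternatives whose scores are within a tolerance $r_t$ of the smallest. \textsf{TaS-FW} adapts this method to clustering. The main theorem of \cite{yavas}, its Theorem~2, states that \textsf{TaS-FW} is $\delta$-correct and that
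\begin{align}
\E[\tau]\le\frac{L}{T^*(P)}\Big(1+O\big(L^{-1/4}\sqrt{\log L}\big)\Big)\quad\text{as }\delta\to0^+.\label{eq:claimed}
\end{align}

The proof in \cite{yavas} follows \cite{wang}. It bounds the optimality gap of the allocation under the \emph{true} instance through a recursion that must hold over a long window of rounds. It uses twelve lemmas, several of which rest on results from \cite{wang}. Das et al.\ \cite{das} use the same type of recursion for constrained bandits. They point out that their analysis needs $r_t$ to dominate the estimation error, and they take $r_t=t^{-1/16}$.

Other algorithms have been analyzed by other means. For one-parameter exponential families, the game-based algorithms of Degenne et al.\ \cite{dkm} have an additive remainder of order $\sqrt L$ up to logarithmic factors. Poiani et al.\ \cite{poiani} give non-asymptotic bounds for Track-and-Stop. Liu et al.\ \cite{liu} study a two-player Frank--Wolfe method through a continuous-time Lyapunov function. These results do not apply to \textsf{TaS-FW}.

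\subsection{Contributions}
\begin{enumerate}
\item In Theorem~\ref{thm:main}, we prove $\delta$-correctness and \eqref{eq:claimed}, with the smaller remainder $O(L^{-1/4})$, for \textsf{TaS-FW} with two constants corrected. The tolerance is $r_t=t^{-b}$ for any $b\in[\frac14,\frac34]$ instead of $b=\frac45$, and the threshold has a larger coefficient of $\log(t+1)$. The rest of the algorithm is unchanged.
\item The proof follows the \emph{empirical} scores and reduces to a one-round drift inequality. Beyond calculus and elementary probability, it uses only Hoeffding's inequality and the bound on the probability of a type. Its main devices are known. The smoothing is Nesterov's \cite{nesterov}, the sparsity of its weights is familiar from sparsemax \cite{martins}, and drift bounds on stopping times are standard in active hypothesis testing \cite{nj}. Our observation is that smoothing at the scale of the tolerance puts weight only on alternatives that the Frank--Wolfe step takes into account.
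\item In Propositions~\ref{prop:tol} and~\ref{prop:thr}, we show that neither printed constant can be kept, so \cite[Th.~2]{yavas} cannot be proved verbatim. For $b=\frac45$, Theorem~\ref{thm:main} gives the remainder $O(L^{-1/5})$, and this is sharp. The proof of Theorem~\ref{thm:main} does not use these propositions.
\end{enumerate}

Section~\ref{sec:form} sets up the problem, Section~\ref{sec:alg} states the algorithm and the theorem, and Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:disc} discusses the two constants, with the counterexamples deferred to the appendices.

\section{Problem Formulation}\label{sec:form}
\subsection{Notation}
Logarithms are natural. We write $D(\cdot\|\cdot)$ for the KL divergence, $d(\cdot\|\cdot)$ for its binary version, $\Sigma_K$ for the probability simplex in $\mathbb R^K$, $e_i$ for a standard basis vector, $\mathbf 1$ for the all-one vector, and $\|\cdot\|$ for the Euclidean norm. For a non-negative vector $u$, we let $|u|$ be the sum of its entries, and we extend the entropy homogeneously by
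\[
H(u)\triangleq|u|\log|u|-\sum_a u(a)\log u(a).
\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$, and the meaning of ``large $t$,'' are deterministic. They may depend on the problem, the instance, and the tuning constants, but not on $t$ or $\delta$.

\subsection{Problem Statement}
An instance $P=(P_1,\dots,P_K)$ consists of distributions with full support on a finite alphabet $\mc X$. A hypothesis $\sigma$ is a family of at most $M$ disjoint subsets of $[K]$, called clusters, each of size at least two. The remaining arms are unconstrained. We write $P\in\Lambda_\sigma$ if the arms of each cluster share a distribution that no arm outside that cluster has. A problem is a collection $\mc C$ of at least two hypotheses. We set $\Lambda\triangleq\bigcup_{\sigma\in\mc C}\Lambda_\sigma$, and we let $\tilde K$ be the largest number of clustered arms in a hypothesis.

\begin{assumption}\label{as:1}
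Each $P\in\Lambda$ belongs to $\Lambda_\sigma$ for exactly one hypothesis $\sigma=\sigma_P$. Every other hypothesis has a cluster that contains two arms with different distributions under $P$.
\end{assumption}

These are the two properties for which \cite{yavas} invokes its Assumption~1. If the second fails at $P$, then $T^*(P)=0$ and \eqref{eq:claimed} says nothing.

In round $t$, an algorithm pulls an arm $A_t$ determined by the history $\mc F_{t-1}$ and observes a fresh sample from $P_{A_t}$. We may regard the outcomes of each arm as an i.i.d.\ sequence drawn in advance. At a stopping time $\tau$, the algorithm recommends $\hat\sigma(\tau)$. It is \emph{$\delta$-correct} if $\PP[\tau<\infty]=1$ and $\PP[\hat\sigma(\tau)\ne\sigma_P]\le\delta$ for all $P\in\Lambda$.

\subsection{The Score Function}
For distributions $Q=(Q_1,\dots,Q_K)$ and weights $v\in[0,\infty)^K$, the score of $\sigma$ is
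\begin{align}
g_Q^\sigma(v)&\triangleq\sum_{\mc A\in\sigma}\min_W\sum_{i\in\mc A}v_iD(Q_i\|W)\label{eq:gmin}\\
&=\sum_{\mc A\in\sigma}\Big[H\Big(\sum_{i\in\mc A}v_iQ_i\Big)-\sum_{i\in\mc A}H(v_iQ_i)\Big].\label{eq:gent}
\end{align}
Indeed, for a cluster of positive weight, the unique minimizer is the mixture $W_{\mc A}=\sum_{i\in\mc A}v_iQ_i/\sum_{i\in\mc A}v_i$, since any other $W$ adds $(\sum_{i\in\mc A}v_i)D(W_{\mc A}\|W)$. By \eqref{eq:gmin}, the score is non-decreasing and homogeneous of degree one in $v$, and it lies in $[0,|v|\log|\mc X|]$.

Put $W_i^\sigma\triangleq W_{\mc A}$ if $i\in\mc A\in\sigma$, and $W_i^\sigma\triangleq Q_i$ if $i$ is unconstrained. Differentiating \eqref{eq:gent} in $v$ gives $\nabla g_Q^\sigma(v)=(D(Q_i\|W_i^\sigma))_{i\in[K]}$. Hence, by \eqref{eq:gmin},
\begin{align}
\ip{w}{\nabla g_Q^\sigma(v)}\ge g_Q^\sigma(w)\quad\text{for all }w\in[0,\infty)^K,\text{ with equality at }w=v.\label{eq:tangent}
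\end{align}
The constant in \eqref{eq:claimed} is
\[
T^*(P)\triangleq\max_{w\in\Sigma_K}\min_{\sigma\ne\sigma_P}g_P^\sigma(w),
\]
which is positive by Assumption~\ref{as:1}. We fix a maximizer $w^*$.

\section{The \textsf{TaS-FW} Algorithm and an Achievability (Upper) Bound}\label{sec:alg}
The algorithm has two tuning constants, $b\in(0,1)$ and $\kappa\ge0$. Let $N_i(t)$ be the number of pulls of arm $i$ up to time $t$, and let $\hat P_i(t)$ be the empirical distribution of its outcomes. The algorithm also keeps a vector $S(t)$ of target counts. It first pulls every arm once and sets $S(K)=N(K)=\mathbf 1$. At each time $t\ge K$, it proceeds as follows, breaking ties by any fixed rule.

\textbf{Current best estimate:} Let $\hat\sigma(t)$ minimize $g^\sigma_{\hat P(t)}(N(t))$ over $\sigma\in\mc C$.

\textbf{Frank--Wolfe step:} Put
\[
Y^\sigma(t)\triangleq g^\sigma_{\hat P(t)}(S(t)),\qquad h^\sigma(t)\triangleq\nabla g^\sigma_{\hat P(t)}(S(t)),\qquad R_t\triangleq t(t+1)^{-b}.
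\]
A hypothesis $\sigma\ne\hat\sigma(t)$ is \emph{active} if $Y^\sigma(t)<\min_{\sigma'\ne\hat\sigma(t)}Y^{\sigma'}(t)+R_t$. The forced exploration rounds are
\[
\mc I_{\rm f}\triangleq\big\{s\in\mathbb N:\lceil\sqrt{s+1}\log(s+1)\rceil=\lceil\sqrt s\log s\rceil+1\big\}.
\]
If $t+1\in\mc I_{\rm f}$, set $z(t+1)=\mathbf 1/K$. Otherwise, choose
\begin{align}
z(t+1)\in\mathop{\rm arg\,max}_{z\in\Sigma_K}\ \min_{\sigma\text{ active}}\Big(\ip{z}{h^\sigma(t)}-\frac{Y^\sigma(t)}{t}\Big).\label{eq:LP}
\end{align}

\textbf{Sampling strategy:} Set $S(t+1)=S(t)+z(t+1)$, and pull an arm $A_{t+1}$ that maximizes $S_i(t+1)-N_i(t)$.

\textbf{Stopping rule and recommendation:} Let $\tau$ be the first $t\ge K$ with $Z(t)\ge\beta(t,\delta)$, where
\[
Z(t)\triangleq\min_{\sigma\ne\hat\sigma(t)}g^\sigma_{\hat P(t)}(N(t)),\qquad
\beta(t,\delta)\triangleq L+\kappa\log(t+1)+\log\Big(\frac{\pi^2}6-1\Big),
\]
and recommend $\hat\sigma(\tau)$.

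This is \cite[Algorithm~1]{yavas}, in whose notation $S(t)=t\tilde x(t)$ and $r_t=t^{-b}$. To see that the linear programs agree, use homogeneity, the equality case of \eqref{eq:tangent}, and the fact that a linear function on a convex hull is minimized at a generating point. The constants printed in \cite{yavas} are
\begin{align}
b=\tfrac45,\qquad\kappa=M|\mc X|+\tilde K+2.\label{eq:printed}
\end{align}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold, and put $\gamma\triangleq\min\{\frac14,b,1-b\}$. For all $P\in\Lambda$ and $\delta\in(0,1)$, \textsf{TaS-FW} satisfies
\begin{align}
\E[\tau]\le\frac{L}{T^*(P)}+O\big((1+L)^{1-\gamma}\big).\label{eq:main}
\end{align}
If $\kappa\ge\tilde K|\mc X|+2$, it is $\delta$-correct. In particular, for $\kappa=\tilde K|\mc X|+2$ and any $b\in[\frac14,\frac34]$, it is $\delta$-correct and, as $\delta\to0^+$,
\[
\E[\tau]\le\frac{\log\frac1\delta}{T^*(P)}\bigg(1+O\Big(\Big(\log\frac1\delta\Big)^{-1/4}\Big)\bigg).
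\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}. Positivity of $T^*$ is used there only at the instance $P$ under consideration.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Section~\ref{sec:basic} collects three routine estimates, and Section~\ref{sec:drift} proves the drift inequality. Section~\ref{sec:time} sums it up to $\tau$, and Section~\ref{sec:correct} bounds the error probability. We fix $P$ and write $T^*=T^*(P)$. The sampling rule does not involve $\delta$, and we let it continue after time $\tau$.

\subsection{Tracking, Smoothness, and Concentration}\label{sec:basic}
The first lemma is the usual C-tracking estimate \cite{gk}.

\begin{lemma}\label{lem:track}
For $t\ge K$, we have $|\mc I_{\rm f}\cap[t]|=\lceil\sqrt{t+1}\log(t+1)\rceil$, $\min_iS_i(t)\ge\frac1K\sqrt t\log t$, and $\|N(t)-S(t)\|_\infty\le K$.
\end{lemma}
\begin{IEEEproof}
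The function $\sqrt t\log t$ vanishes at $1$ and has derivative in $(0,1]$ for $t\ge1$. This gives the first claim. The second follows because $S_i(K)=1$ and each later forced round adds $1/K$ to $S_i$. The numbers $S_i(t+1)-N_i(t)$ sum to $1$, so that of the pulled arm is positive. By induction, $N_i(t)-S_i(t)<1$ for all $i$. These differences sum to zero, which gives the third claim.
\end{IEEEproof}

Let $p\triangleq\frac12\min_{i,a}P_i(a)$, and let $\mc Q$ be the set of all $Q$ with $\min_{i,a}Q_i(a)\ge p$. The next lemma treats changes in the weights and in the distributions at the same time.

\begin{lemma}\label{lem:taylor}
Let $Q,Q'\in\mc Q$, $v,v'\in[0,\infty)^K$, and $\Delta_i\triangleq v_i'Q_i'-v_iQ_i$. Then $g^\sigma_{Q'}(v')-g^\sigma_Q(v)=O(\|\Delta\|)$. If all entries of $v$ and $v'$ are at least $s>0$, then
\[
g^\sigma_{Q'}(v')-g^\sigma_Q(v)=\sum_i\ip{\Delta_i}{\ell_i^\sigma}+O(\|\Delta\|^2/s),
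\]
where $\ell_i^\sigma(a)\triangleq\log\frac{Q_i(a)}{W_i^\sigma(a)}$ is evaluated at $(Q,v)$ and satisfies $|\ell^\sigma_i(a)|\le\log\frac1p$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:gent}, the score is a continuous function of the vectors $u_i=v_iQ_i$. These vectors and their sums lie in the convex cone $\{u:u(a)\ge p|u|\text{ for all }a\}$. At a non-zero point of this cone,
\[
\frac{\partial H}{\partial u(a)}=\log\frac{|u|}{u(a)},\qquad
\frac{\partial^2H}{\partial u(a)\,\partial u(a')}=\frac1{|u|}-\frac{1\{a=a'\}}{u(a)}=O\Big(\frac1{|u|}\Big).
\]
So the derivative of the score in $u_i(a)$ is $\ell_i^\sigma(a)$, and its second derivatives are $O(1/\min_i|u_i|)$. Taylor's theorem gives both claims for positive weights. The first extends to zero weights by continuity.
\end{IEEEproof}

Define the event $\mc E_t\triangleq\{\|\hat P(t)-P\|_\infty\le2\sqrt K\,t^{-1/4}\}\in\mc F_t$.

\begin{lemma}\label{lem:good}
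We have $\PP[\mc E_t^{\rm c}]=O(t^{-3})$. For large $t$, on $\mc E_t$, we have $\hat P(t),\hat P(t+1)\in\mc Q$, $\hat\sigma(t)=\sigma_P$, and
\begin{align}
g^\sigma_{\hat P(t)}(w^*)\ge T^*-O(t^{-1/4})\quad\text{for all }\sigma\ne\sigma_P.\label{eq:wstar}
\end{align}
\end{lemma}
\begin{IEEEproof}
For large $t$, Lemma~\ref{lem:track} gives $N_i(t)\ge n_t\triangleq\frac1{2K}\sqrt t\log t$. Hoeffding's inequality, with a union bound over the arm, the letter, and the value of $N_i(t)$, gives
\[
\PP[\mc E_t^{\rm c}]\le2K|\mc X|\,t\exp\{-8Kn_tt^{-1/2}\}=2K|\mc X|\,t^{-3}.
\]
Suppose that $\mc E_t$ holds. Since $\|\hat P(t+1)-\hat P(t)\|_\infty\le1/n_t$, both empirical instances are in $\mc Q$, and Lemma~\ref{lem:taylor} gives \eqref{eq:wstar}. As $N(t)\ge n_tw^*$ entrywise, every $\sigma\ne\sigma_P$ has
\[
g^\sigma_{\hat P(t)}(N(t))\ge n_t\,g^\sigma_{\hat P(t)}(w^*)=\Omega(\sqrt t\log t).
\]
Let $\mc U$ be the set of arms clustered by $\sigma_P$. Taking each $W$ in \eqref{eq:gmin} to be the true distribution of its cluster shows that, on every sample path,
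\begin{align}
g^{\sigma_P}_{\hat P(t)}(N(t))\le\sum_{i\in\mc U}N_i(t)D(\hat P_i(t)\|P_i).\label{eq:true}
\end{align}
On $\mc E_t$, the right side is $O(\sqrt t)$, because $D(Q_i\|P_i)\le\sum_a(Q_i(a)-P_i(a))^2/P_i(a)$. Hence $\hat\sigma(t)=\sigma_P$.
\end{IEEEproof}

\subsection{Drift of the Smoothed Minimum}\label{sec:drift}
For $y\in\mathbb R^J$ and $R>0$, define
\[
\phi_R(y)\triangleq\min_{\lambda\in\Sigma_J}\Big(\ip{\lambda}{y}+\frac R2\|\lambda\|^2\Big).
\]
This is non-decreasing in $R$, and $\min_jy_j\le\phi_R(y)\le\min_jy_j+R/2$.

\begin{lemma}\label{lem:smooth}
Let $\lambda$ attain $\phi_R(y)$. If $\lambda_j>0$, then $y_j<\min_ky_k+R$. Moreover, for all $x\in\mathbb R^J$,
\[
\phi_R(y+x)\ge\phi_R(y)+\ip{\lambda}{x}-\frac{\|x\|^2}{2R}.
\]
\end{lemma}
\begin{IEEEproof}
Optimality gives $\ip{\mu-\lambda}{y+R\lambda}\ge0$ for all $\mu\in\Sigma_J$. If $\lambda_j>0$, moving mass from $j$ to $k$ yields $y_j+R\lambda_j\le y_k+R\lambda_k$, so $y_j<y_k+R$. Expanding around $\lambda$ and using the same optimality condition, we get
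\[
\ip{\mu}{y+x}+\frac R2\|\mu\|^2\ge\phi_R(y)+\ip{\lambda}{x}+\ip{\mu-\lambda}{x}+\frac R2\|\mu-\lambda\|^2.
\]
The last two terms sum to at least $-\|x\|^2/(2R)$.
\end{IEEEproof}

Our potential is
\[
\Phi_t\triangleq\phi_{R_t}\big((Y^\sigma(t))_{\sigma\ne\sigma_P}\big).
\]
It gains almost $T^*$ per round, and it cannot get far ahead of the stopping statistic.

\begin{lemma}\label{lem:drift}
There is a constant $C$ such that, for all $t\ge K$,
\begin{align}
\E[\Phi_{t+1}-\Phi_t\mid\mc F_t]&\ge T^*\,1\{t+1\notin\mc I_{\rm f}\}-Ct^{-\gamma}-Ct\,1\{\mc E_t^{\rm c}\},\label{eq:drift}\\
\Phi_{t+1}&\le Z(t)+Ct^{1-\gamma}+Ct\,1\{\mc E_t^{\rm c}\}.\label{eq:cap}
\end{align}
\end{lemma}
\begin{IEEEproof}
Since $0\le\Phi_t=O(t)$ and $Z(t)\ge0$, a large $C$ takes care of bounded $t$ and of the event $\mc E_t^{\rm c}$. Let $t$ be large and let $\mc E_t$ hold, so that Lemma~\ref{lem:good} applies. Write $z=z(t+1)$ and $A=A_{t+1}$, which are $\mc F_t$-measurable, and let $X\sim P_A$ be the new outcome.

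\emph{Change in each score.} The update of the empirical distribution gives
\[
S_i(t+1)\hat P_i(t+1)-S_i(t)\hat P_i(t)=z_i\hat P_i(t)+1\{i=A\}\,\frac{S_A(t+1)}{N_A(t+1)}\big(e_X-\hat P_A(t)\big).
\]
By Lemma~\ref{lem:track}, the fraction is $1+O(t^{-1/2})$, and Lemma~\ref{lem:taylor} applies at $(\hat P(t),S(t))$ with $s=\sqrt t$. Since $\ip{\hat P_i(t)}{\ell_i^\sigma}=h_i^\sigma(t)$ and $\hat P_A(t)=P_A+O(t^{-1/4})$, we obtain
\begin{align}
Y^\sigma(t+1)-Y^\sigma(t)=\ip{z}{h^\sigma(t)}+\ip{e_X-P_A}{\ell_A^\sigma}+O(t^{-1/4}).\label{eq:step}
\end{align}
All three terms are $O(1)$. The first is non-negative, and the second has conditional mean zero.

\emph{The Frank--Wolfe step.} Suppose that $t+1\notin\mc I_{\rm f}$ and that $\sigma$ is active. In \eqref{eq:LP}, the point $z$ does at least as well as $w^*$. So for some active $\sigma'$,
\begin{align}
\ip{z}{h^\sigma(t)}\ge\ip{w^*}{h^{\sigma'}(t)}-\frac{Y^{\sigma'}(t)-Y^\sigma(t)}t\ge T^*-O(t^{-1/4})-t^{-b}.\label{eq:fw}
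\end{align}
The last step uses \eqref{eq:tangent}, \eqref{eq:wstar}, and the fact that active scores differ by less than $R_t$.

\emph{Averaging.} Let $\lambda$ attain $\Phi_t$. It is $\mc F_t$-measurable, and by Lemma~\ref{lem:smooth} it is supported on active hypotheses. Since $R_{t+1}\ge R_t$, Lemma~\ref{lem:smooth} and \eqref{eq:step} give
\[
\E[\Phi_{t+1}-\Phi_t\mid\mc F_t]\ge\sum_{\sigma\text{ active}}\lambda_\sigma\ip{z}{h^\sigma(t)}-O(t^{-1/4})-O(1/R_t).
\]
Together with \eqref{eq:fw} and $1/R_t=O(t^{-(1-b)})$, this proves \eqref{eq:drift}.

Finally, \eqref{eq:step} and Lemmas~\ref{lem:track} and~\ref{lem:taylor} give $Y^\sigma(t+1)=g^\sigma_{\hat P(t)}(N(t))+O(1)$. As $\hat\sigma(t)=\sigma_P$, it follows that $\Phi_{t+1}\le Z(t)+O(1)+R_{t+1}/2$, which proves \eqref{eq:cap}.
\end{IEEEproof}

\subsection{The Expected Stopping Time}\label{sec:time}
Fix $n\ge K$, and put $\theta\triangleq\min\{\tau,n\}$ and $B\triangleq\sum_{t\ge K}t\,1\{\mc E_t^{\rm c}\}$. Lemma~\ref{lem:good} gives $\E[B]=O(1)$.

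Multiply \eqref{eq:drift} by the $\mc F_t$-measurable indicator $1\{t<\theta\}$, sum over $t\ge K$, and take expectations. Since $\Phi_K\ge0$ and only $O(\sqrt\theta\log\theta)$ rounds up to $\theta$ are forced,
\[
\E[\Phi_\theta]\ge T^*\E[\theta]-O(\E[\theta^{1-\gamma}]).
\]
If $\theta>K$, then $Z(\theta-1)<\beta(\theta-1,\delta)$, so \eqref{eq:cap} gives $\Phi_\theta\le L+O(\theta^{1-\gamma})+CB$. This bound also holds if $\theta=K$. By Jensen's inequality, $m\triangleq\E[\theta]$ therefore satisfies
\begin{align}
T^*m\le L+C'm^{1-\gamma},\label{eq:m}
\end{align}
where $C'$ depends on neither $n$ nor $\delta$. Because $C'm^{1-\gamma}\le T^*m/2+O(1)$, we first get $m=O(1+L)$. Substituting this into the right side of \eqref{eq:m} and letting $n\to\infty$ proves \eqref{eq:main}. In particular, $\tau<\infty$ almost surely.

\subsection{$\delta$-correctness}\label{sec:correct}
If the algorithm stops at time $t$ with $\hat\sigma(t)\ne\sigma_P$, then the right side of \eqref{eq:true} is at least $Z(t)\ge\beta(t,\delta)$. That right side is a function of the table of counts $(N_i(t)\hat P_i(t))_{i\in\mc U}$, which has at most $(t+1)^{\tilde K|\mc X|}$ possible values.

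A given table $(n_iQ_i)_{i\in\mc U}$ occurs only if, for each $i\in\mc U$, the first $n_i$ outcomes of arm $i$ have empirical distribution $Q_i$. These events are independent, and the $i$th has probability at most $e^{-n_iD(Q_i\|P_i)}$ \cite[Th.~11.1.4]{cover}. So each table that permits an error has probability at most $e^{-\beta(t,\delta)}$. For $\kappa\ge\tilde K|\mc X|+2$, we conclude that
\[
\PP[\hat\sigma(\tau)\ne\sigma_P]\le\sum_{t\ge1}(t+1)^{\tilde K|\mc X|}e^{-\beta(t,\delta)}\le\frac{\delta}{\pi^2/6-1}\sum_{t\ge1}\frac1{(t+1)^2}=\delta.
\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Discussions}\label{sec:disc}
We now show why both constants in \eqref{eq:printed} have to change. The two problems below satisfy our Assumption~\ref{as:1} as well as \cite[Assumption~1]{yavas}.

\subsection{The Tolerance}
The term $1/R_t$ in the proof of Lemma~\ref{lem:drift} reflects a real loss. The difference of two active scores can move like a random walk, and it then lies outside the band $(-R_t,R_t)$ in a fraction of order $1/R_t$ of the rounds. In those rounds, the algorithm sees only one alternative and may pull an inefficient arm.

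\begin{proposition}\label{prop:tol}
There are a problem with $K=8$, $M=2$, and $|\mc X|=4$, and an instance $P$, with the following property. Let $b\in(\frac34,1)$ and $\kappa\ge0$. For all sufficiently small $\delta$ at which \textsf{TaS-FW} is $\delta$-correct,
\[
\E[\tau]\ge\frac L{T^*(P)}+\Omega(L^b).
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:tol}.
\end{IEEEproof}

Thus \eqref{eq:main} is sharp for $b>\frac34$. For $b=\frac45$, the relative remainder on this instance has order $L^{-1/5}$, which contradicts \eqref{eq:claimed}.

The step that fails in \cite{yavas} is its Lemma~7, which asserts that the value of \eqref{eq:LP} is Lipschitz in the instance. That value can jump when the active set changes. Our proof never compares the active sets of two instances.

\subsection{The Threshold}
\begin{proposition}\label{prop:thr}
There is a problem with $K=21$, $M=1$, and $|\mc X|=20$ on which, for any $b\in(0,1)$, \textsf{TaS-FW} with $\kappa=M|\mc X|+\tilde K+2$ fails to be $\delta$-correct for all sufficiently small $\delta$.
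\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:thr}.
\end{IEEEproof}

The printed coefficient comes from \cite[Lemma~12]{yavas}. For $t$ samples, that lemma bounds the probability that the score of the true hypothesis reaches $\beta$ by $(t+1)^{M|\mc X|}e^{-\beta}$. This fails for large clusters. If one cluster consists of $t$ fair coins, each tossed once, its score exceeds $\frac t2\log2$ with probability tending to one.

\begin{remark}
The printed coefficient is valid if all clusters are pairs or if $|\mc X|\le3$, which covers the finite-alphabet experiments in \cite{yavas}. Write $r=|\mc X|$. The Krichevsky--Trofimov mixture gives every sequence of length $n\ge1$ at least $1/(rn^{(r-1)/2})$ times its maximum likelihood (see \cite{begleiter}). The product over $i\in\mc U$ of the ratios of this mixture to the true likelihood is a non-negative martingale with mean one. By Ville's inequality, with probability at least $1-\delta$, the right side of \eqref{eq:true} stays below $L+\log\prod_{i\in\mc U}rN_i(t)^{(r-1)/2}$ for all $t\ge K$. A cluster of size $k$ contributes at most $r^k(t/k)^{k(r-1)/2}$ to the product. This is at most $(t+1)^{r+k}$ when $k=2$ or $r\le3$, so the printed threshold is not reached by the true hypothesis.
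\end{remark}

\section{Conclusion}
We analyzed \textsf{TaS-FW} through a single potential built from the scores that the algorithm already computes. One drift inequality replaces the subdifferential calculus, the gap recursion, the time windows, and the separate proof that $\tau$ is finite. With two tuning constants corrected, it gives the bound of \cite{yavas} with a slightly smaller remainder. We have not tried to optimize the exponent $\frac14$, which comes from using the same confidence radius for all arms.

\appendices
\section{Proof of Proposition~\ref{prop:tol}}\label{app:tol}
\subsection{The Instance}
Let $\mc X=\{0,1\}^2$, and let $\mathsf B(r,s)$ be the product of the Bernoulli distributions with means $r$ and $s$. Put $\alpha\triangleq d(\frac14\|\frac12)$. Since $\frac32\alpha<\log2$, there is a $q\in(0,\frac14)$ with $d(q\|\frac12)=\frac32\alpha$. Define
\begin{gather*}
P_1=\mathsf B(\tfrac14,\tfrac14),\quad P_2=\mathsf B(\tfrac34,\tfrac14),\quad P_3=\mathsf B(\tfrac14,\tfrac34),\quad P_4=\mathsf B(\tfrac34,\tfrac34),\\
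P_5=P_7=\mathsf B(q,\tfrac14),\qquad P_6=P_8=\mathsf B(\tfrac14,q),
\end{gather*}
and let $\mc C$ consist of
\[
\sigma_P=\{\{5,7\},\{6,8\}\},\quad\sigma_1=\{\{1,2,5\},\{3,4\}\},\quad\sigma_2=\{\{1,3,6\},\{2,4\}\}.
\]
Any two of these hypotheses have clusters that overlap with neither containing the other. This implies Assumption~\ref{as:1}. It also implies that no hypothesis has all its clusters inside clusters of another, which is the remaining requirement of \cite[Assumption~1]{yavas}.

At $w^*=\frac14(1,1,1,1,0,0,0,0)$, the mixtures are $\mathsf B(\frac12,\frac14)$ and $\mathsf B(\frac12,\frac34)$ for $\sigma_1$, and $\mathsf B(\frac14,\frac12)$ and $\mathsf B(\frac34,\frac12)$ for $\sigma_2$. The gradients of the two scores at $(P,w^*)$ are therefore
\[
\bar h^1=\alpha(1,1,1,1,\tfrac32,0,0,0),\qquad\bar h^2=\alpha(1,1,1,1,0,\tfrac32,0,0).
\]
By \eqref{eq:tangent}, every $w\in\Sigma_8$ satisfies
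\[
\min_jg_P^{\sigma_j}(w)\le\tfrac12\ip{w}{\bar h^1+\bar h^2}\le\alpha-\frac\alpha4\sum_{i\ge5}w_i.
\]
The value $\alpha$ is attained only if $w$ is supported on $[4]$ and every cluster of positive weight has the mixture listed above. This forces $w_1=w_2=w_3=w_4$. Hence $T^*=\alpha$, and $w^*$ is the unique maximizer.

\subsection{The Cost of Pulling Arms 5--8}
Put $\bar N(t)\triangleq\sum_{i\ge5}N_i(t)$. We use the change-of-measure inequality \cite[Lemma~1]{kcg}: for instances $P$ and $P'$ with full support, an almost surely finite stopping time $\tau$, and an event $\mc G\in\mc F_\tau$,
\[
\sum_i\E_P[N_i(\tau)]D(P_i\|P_i')\ge d(\PP_P[\mc G]\,\|\,\PP_{P'}[\mc G]).
\]
Take $\mc G=\{\hat\sigma(\tau)=\sigma_P\}$ and $P'=(W_i^{\sigma_j})_{i\in[8]}$, evaluated at $(P,w^*)$. Then $P'\in\Lambda_{\sigma_j}$, so $\delta$-correctness gives $\ip{\E[N(\tau)]}{\bar h^j}\ge d(1-\delta\|\delta)\ge L-1$ for small $\delta$. Averaging over $j$ yields
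\begin{align}
\E[\tau]\ge\frac{L-1}\alpha+\frac14\E[\bar N(\tau)].\label{eq:cost}
\end{align}
Let $n\triangleq\lfloor L/3\rfloor$. Since $Z(t)\le t\log4$ and $\beta(t,\delta)\ge L-1$, we have $\tau>2n$ for small $\delta$. By \eqref{eq:cost}, it suffices to prove that $\E[\bar N(2n)]=\Omega(n^b)$.

\subsection{The Allocation Stays Near $w^*$}
We claim that, for each fixed $\eta>0$,
\begin{align}
\PP[\|S(t)/t-w^*\|>\eta]=O(1/t).\label{eq:near}
\end{align}
The variables $\xi_s\triangleq(\Phi_{s+1}-\Phi_s)1\{\mc E_s\}$ are uniformly bounded, by \eqref{eq:step} and the inequality $|\phi_R(y)-\phi_{R'}(y')|\le\|y-y'\|_\infty+|R-R'|/2$. With probability $1-O(1/t)$, all $\mc E_s$ with $\sqrt t\le s\le t$ hold. In that case $\Phi_t\ge\sum_{\sqrt t\le s<t}\xi_s$, and by \eqref{eq:drift} the conditional means of these terms sum to at least $\alpha t-o(t)$.

The centered sum is a martingale with variance $O(t)$. For each fixed $\epsilon>0$, Chebyshev's inequality therefore gives $\Phi_t\ge(\alpha-\epsilon)t$ with probability $1-O(1/t)$. On $\mc E_t$, Lemma~\ref{lem:taylor} gives $\Phi_t/t=\min_jg_P^{\sigma_j}(S(t)/t)+o(1)$. Now \eqref{eq:near} follows from continuity, compactness of $\Sigma_8$, and uniqueness of $w^*$.

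\subsection{Counting Exits from the Band}
Call $t\in\{n,\dots,2n-1\}$ \emph{regular} if $t+1\notin\mc I_{\rm f}$, $\mc E_t$ holds, and $\|S(t)/t-w^*\|\le\eta$. By \eqref{eq:near} and Lemmas~\ref{lem:track} and~\ref{lem:good}, the expected number of irregular times is $O(\sqrt n\log n)$.

Mixtures and gradients are continuous at $(P,w^*)$, because every cluster of $\sigma_1$ and $\sigma_2$ has weight $\frac12$ there. We can thus fix $\eta,c>0$ so that, for large $n$ and at all regular times:
\begin{itemize}
\item the unique largest entry of $h^{\sigma_j}(t)$ is entry $4+j$, and it exceeds $\alpha$;
\item for $i\le4$ and $X\sim P_i$, the variance of $\ell_i^{\sigma_1}(X)-\ell_i^{\sigma_2}(X)=\log\big(W_i^{\sigma_2}(X)/W_i^{\sigma_1}(X)\big)$ is at least $2c$.
\end{itemize}
The second property holds because the two mixtures differ at $(P,w^*)$.

Put $V_t\triangleq Y^{\sigma_1}(t)-Y^{\sigma_2}(t)$ and $R\triangleq R_{2n}$. Then $R=\Theta(n^{1-b})=o(n^{1/4})$. Let $t$ be regular. If $|V_t|\ge R_t$, only one hypothesis is active, so $z(t+1)\in\{e_5,e_6\}$.

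If $|V_t|<R_t$, both hypotheses are active, and their payoffs in \eqref{eq:LP} are equal at $z(t+1)$. To see this, suppose that the payoff of $\sigma_1$ is strictly smaller. Then $z(t+1)$ maximizes this affine payoff locally, hence globally, and so $z(t+1)=e_5$. But at $e_5$ this payoff exceeds the other by at least $\alpha-|V_t|/t>0$, a contradiction. The other case is symmetric.

Equality of the payoffs means that $\ip{z(t+1)}{h^{\sigma_1}(t)-h^{\sigma_2}(t)}=V_t/t$. So \eqref{eq:step} gives
\[
V_{t+1}-V_t=\ip{e_X-P_A}{\ell_A^{\sigma_1}-\ell_A^{\sigma_2}}+O(n^{-1/4}).
\]
If also $A_{t+1}\le4$, it follows that
\begin{align}
\E[V_{t+1}^2-V_t^2\mid\mc F_t]\ge2c-O(Rn^{-1/4})\ge c.\label{eq:var}
\end{align}

Call $t$ \emph{exceptional} if it is irregular, or $|V_t|\ge R_t$, or $A_{t+1}\ge5$. This is an $\mc F_t$-measurable property. Let $\nu$ be the expected number of exceptional times, and put $\psi(v)\triangleq\min\{v^2,4R^2\}$.

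At a non-exceptional time, $|V_t|$ and $|V_{t+1}|$ are at most $2R$, so \eqref{eq:var} applies to $\psi(V_t)$. At an exceptional time, $\psi(V_t)$ decreases by $O(R)$ if $\mc E_t$ holds, by \eqref{eq:step}, and by at most $4R^2$ otherwise. Summing over $t$ gives
\[
4R^2\ge\E[\psi(V_{2n})-\psi(V_n)]\ge c(n-\nu)-O(R\nu)-O(R^2n^{-2}).
\]
Hence $\nu=\Omega(n/R)=\Omega(n^b)$. Each regular exceptional time adds $1$ to $S_5+S_6$ or to $\bar N$. By Lemma~\ref{lem:track}, $\nu\le2\E[\bar N(2n)]+O(\sqrt n\log n)$. Therefore $\E[\bar N(2n)]=\Omega(n^b)$, as required.

\section{Proof of Proposition~\ref{prop:thr}}\label{app:thr}
Let $\mc C$ consist of $\sigma_0=\{\{1,\dots,20\}\}$ and $\sigma_1=\{\{20,21\}\}$. The two clusters overlap with neither containing the other, so both assumptions hold as in Appendix~\ref{app:tol}. The printed coefficient is $\kappa=42$, and $Z(t)$ is the larger of the two scores.

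Since $Z(t)\le t\log20$, we have $\tau\ge(L-1)/\log20$, and so $\tau>K$ for small $\delta$. By \eqref{eq:gent}, the $t$th observation raises a score by at most $t\log t-(t-1)\log(t-1)\le1+\log t$. Hence
\begin{align}
Z(\tau)\le\beta(\tau-1,\delta)+1+\log\tau\le L+43\log\tau+1.\label{eq:over}
\end{align}

Call the cluster and each unconstrained arm of a hypothesis a \emph{block}. Thus $\sigma_0$ has $2$ blocks and $\sigma_1$ has $20$. Let $\bar\PP_j$ be the law of the run when the blocks of $\sigma_j$ receive independent distributions drawn uniformly from the simplex. The resulting instance lies in $\Lambda_{\sigma_j}$ almost surely.

Under the uniform prior, a sequence of length $n\ge1$ with letter counts $(n_a)$ has probability
\[
\binom{n+19}{19}^{-1}\frac{\prod_an_a!}{n!}.
\]
Consider the ratio of this probability to the maximum likelihood $\prod_a(n_a/n)^{n_a}$. It is at least $(n+1)^{-19}$, since a multinomial probability is at most one. It is $O(n^{-19/2})$ by Stirling's formula.

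Now fix a history of length $t\ge K$ that the algorithm can produce. Let $\Pi$ be its maximum likelihood when no arms are constrained. By \eqref{eq:gent}, its maximum likelihood under the equalities of $\sigma_j$ is $\Pi\exp\{-g^{\sigma_j}_{\hat P(t)}(N(t))\}$, which lies between $\Pi e^{-Z(t)}$ and $\Pi$. By Lemma~\ref{lem:track}, every block has $\Omega(\sqrt t)$ samples. Therefore
\[
\bar\PP_0[\text{history}]\ge(t+1)^{-38}\,\Pi e^{-Z(t)},\qquad\bar\PP_1[\text{history}]\le O(t^{-95})\,\Pi.
\]
If the algorithm stops at the end of this history, \eqref{eq:over} shows that the ratio of the two probabilities is $\Omega(\delta t^{95-38-43})=\Omega(\delta L^{14})$. Summing over the histories that end with the recommendation $\sigma_1$ gives
\[
\bar\PP_0[\hat\sigma(\tau)=\sigma_1]\ge\Omega(\delta L^{14})\,\bar\PP_1[\hat\sigma(\tau)=\sigma_1].
\]
For a $\delta$-correct algorithm, the left side is at most $\delta$ and the last probability is at least $1-\delta$. This is impossible for small $\delta$.

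\end{document}
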